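Claude

*Autonomous unpublished manuscript*

MSC 2010: 65K15, 90C47

# Dimension-Free Interpolation Conditions for Smooth Convex-Concave Functions and Their Application to PEP

We give explicit inequalities on $N\geqslant3$ points, values and gradients that are necessary for interpolation by a convex-concave function with smoothness constant $L$ and given moduli of strong convexity and concavity. They become sufficient once $L$ is multiplied by $O(\sqrt m\log^2N)$, in any dimension and for arbitrary coupling. Here $m=N$ if the moduli are kept, and $m=\min\{N,\log(16L/\eta)\}$ if they may decrease by $\eta\in(0,L]$. For these inequalities, a factor of order $\sqrt m$ is unavoidable. The proof reduces interpolation, with an absolute loss of 7, to $2N$ independent problems about convex functions on a simplex. We also obtain an exact criterion for the existence of a smooth interpolant with unspecified $L$. Finally, we construct a semidefinite performance estimation problem of polynomial size that keeps the moduli and loses at most $O(N^{3/2}\log^2N)$ in $L$.

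Keywords: saddle point, smooth convex-concave functions, interpolation conditions, performance estimation problem

## 1. Introduction

We study first-order information about the saddle point problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y),\tag{1.1}$$

where $f$ is convex in $x$, concave in $y$ and has a Lipschitz gradient. The coupling between $x$ and $y$ need not be bilinear.

The performance estimation problem (PEP) of Drori and Teboulle [2] looks for the worst oracle answers that a method can receive. Its accuracy depends on knowing which finite sets of answers come from a function of the given class. For smooth strongly convex functions, two-point inequalities settle this question [3]; see also [4].

Krivchenko, Gasnikov and Kovalev [1, Theorem 1] showed that two-point inequalities also describe nonsmooth convex-concave functions. In the smooth case they treated functions of the form $p(x)+y^{\mathrm T}Ax-q(y)$ [1, Theorem 7] and left the general class open. They later found additional two-point inequalities for that class [5]. Other analyses impose inequalities on an auxiliary grid of points $(x_i,y_j)$ [6, 7]. For the general smooth class, these works establish necessity only, so they do not bound the loss of the resulting PEP.

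We prove sufficiency up to a factor in the smoothness constant, as Zoll and Grimmer [8] did for inexactly smooth convex functions. Our conditions are not exact in that constant. We use one constant for all blocks of the gradient and impose no bound on the gradient itself.

Our contributions are the following.

- We give necessary conditions for smooth convex-concave interpolation that are sufficient up to a dimension-free factor (Theorem 1). We determine the best factor for these conditions up to $O(\log^2N)$, for every decrease $\eta\in[0,L]$ of the moduli (Theorem 4).
- We characterize the least Lipschitz constant of the gradient, after the quadratic part is removed, within a factor of 7 (Theorem 2). We decide exactly when this constant is finite (Corollary 1).
- We construct a semidefinite PEP with $O(N^3)$ variables. It keeps the moduli, and its loss in smoothness is polynomial in $N$ and independent of the condition number (Section 3).

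## 2. Interpolation conditions

### 2.1. Basic definitions

Throughout, $I=\{1,\dots,N\}$ with $N\geqslant3$, the norm $\|\cdot\|$ is Euclidean, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** *For $\mu_x,\mu_y\in\mathbb R$ and $L>0$, the class $S(\mu_x,\mu_y;L)$ consists of the differentiable functions $f$ such that*

$$h(x,y)=f(x,y)-\frac{\mu_x}2\|x\|^2+\frac{\mu_y}2\|y\|^2\tag{2.1}$$

*is convex-concave, and both $\nabla_xh$ and $\nabla_yh$ are $L$-Lipschitz in each of the variables $x$ and $y$.*

For nonnegative moduli this is the class $S_{\mu_x\mu_yL_xL_yL_{xy}}$ of [1] with $L_x-\mu_x=L_y-\mu_y=L_{xy}=L$. The Lipschitz requirement holds if $\nabla h$ is $L$-Lipschitz, and it implies that $\nabla h$ is $2L$-Lipschitz.

**Definition 2.** *A function $f$ interpolates a sequence $\{(x_i,y_i,g_i^x,g_i^y,f_i)\}_{i\in I}$ if it has value $f_i$ and gradient $(g_i^x,g_i^y)$ at each $(x_i,y_i)$. The sequence is $\mathcal F$-interpolable if some $f\in\mathcal F$ interpolates it.*

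The corresponding data for $h$, which we call the *shifted data*, are

$$h_i=f_i-\frac{\mu_x}2\|x_i\|^2+\frac{\mu_y}2\|y_i\|^2,\qquad p_i=g_i^x-\mu_xx_i,\qquad q_i=g_i^y+\mu_yy_i.$$

Put

$$D_{ij}=h_i-h_j-\langle p_j,x_i-x_j\rangle-\langle q_i,y_i-y_j\rangle.\tag{2.2}$$

By [1, Theorem 1], the shifted data are values and partial subgradients of a possibly nonsmooth convex-concave function if and only if all $D_{ij}\geqslant0$.

Let $\Delta\subset\mathbb R^N$ be the probability simplex, $\Delta^\circ$ its relative interior, and $Z=\{v\in\mathbb R^N:\sum_iv_i=0\}$. Standard basis vectors are denoted by $e_i$. For $v\in\mathbb R^N$ we write $x_v=\sum_iv_ix_i$, and similarly for other families indexed by $I$. For weights $w_i\geqslant0$ we write $\|v\|_w=\sum_iw_i|v_i|$.

**Definition 3.** *A sequence satisfies the conditions $\mathrm{IC}(L)$, with moduli $\mu_x,\mu_y$, if all $D_{ij}\geqslant0$ and, for all $j\in I$ and $v\in Z$,*

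$$\|q_v\|\leqslant L\|x_v\|+\Big(2L\|v\|_1\sum_i|v_i|D_{ij}\Big)^{1/2},\tag{2.3}$$

$$\|p_v\|\leqslant L\|y_v\|+\Big(2L\|v\|_1\sum_i|v_i|D_{ji}\Big)^{1/2}.\tag{2.4}$$

For zero moduli and $v=e_i-e_j$, these are the inequalities of [5, Theorem 6] up to constants. Replacing $h$ by $-h$ and exchanging $x$ with $y$ transposes $D$ and interchanges (2.3) and (2.4). We use this symmetry repeatedly.

### 2.2. Smooth convex-concave functions

Our main result is the following.

**Theorem 1.** *Let $N\geqslant3$, $L>0$ and $0\leqslant\eta\leqslant L$. With the convention $\log(16L/0)=\infty$ and a suitable absolute constant $C$, put*

$$\Lambda=C\log N\sqrt{K\log K},\qquad K=\min\{N\log N,\ \log(16L/\eta)\}.\tag{2.5}$$

*Every $S(\mu_x,\mu_y;L)$-interpolable sequence satisfies $\mathrm{IC}(L)$. Conversely, every sequence that satisfies $\mathrm{IC}(L)$ with moduli $\mu_x,\mu_y$ is $S(\mu_x-\eta,\mu_y-\eta;\Lambda L)$-interpolable.*

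In particular, $\Lambda\leqslant C\sqrt m\log^2N$ for $m=\min\{N,\log(16L/\eta)\}$.

*Proof. Necessity.* Fix $j$, put $w_i=D_{ij}$, and let $\lambda\in\Delta$. Since $h$ is convex-concave, the function

$$\varphi(y)=\sum_i\lambda_i\big(h_i+\langle q_i,y-y_i\rangle\big)-h(x_\lambda,y)$$

is nonnegative. The inequality $h(x_\lambda,y_j)\geqslant h_j+\langle p_j,x_\lambda-x_j\rangle$ gives $\varphi(y_j)\leqslant w_\lambda$. A nonnegative function with an $L$-Lipschitz gradient satisfies $\|\nabla\varphi\|^2\leqslant2L\varphi$. Hence

$$\|q_\lambda-\nabla_yh(x_\lambda,y_j)\|\leqslant\sqrt{2Lw_\lambda}.\tag{2.6}$$

Write a nonzero $v\in Z$ as $t(\lambda-\lambda')$, where $t=\|v\|_1/2$ and $\lambda,\lambda'\in\Delta$ have disjoint supports. Applying (2.6) twice, we obtain

$$\|q_v\|\leqslant L\|x_v\|+t\sqrt{4L(w_\lambda+w_{\lambda'})}=L\|x_v\|+\sqrt{2L\|v\|_1\|v\|_w}.$$

This is (2.3), and (2.4) follows by symmetry. Sufficiency is proved in Sections 2.3 and 2.4. □

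When $L$ is not prescribed, the theorem gives an exact test that needs only linear algebra.

**Corollary 1.** *For fixed $\mu_x,\mu_y$, the following are equivalent.*

1. *The sequence is $S(\mu_x,\mu_y;L)$-interpolable for some $L<\infty$.*
2. *A differentiable convex-concave function interpolates the shifted data.*
3. *All $D_{ij}\geqslant0$, and for every $j$ there are affine maps $A_j,B_j$ such that $q_i=A_j(x_i)$ whenever $D_{ij}=0$, and $p_i=B_j(y_i)$ whenever $D_{ji}=0$.*

*Proof.* Clearly 1 implies 2. Assume 2, and let $\lambda$ be supported on $\{i:D_{ij}=0\}$. The function $\varphi$ above attains its minimum, zero, at $y_j$. Thus $q_\lambda=\nabla_yh(x_\lambda,y_j)$. Consequently $x_v=0$ implies $q_v=0$ for every $v\in Z$ supported on this set, so $A_j$ exists. Symmetry gives $B_j$.

Assume 3. For large $L$, each $A_j$ is $L$-Lipschitz and $\|q_i-A_j(x_i)\|^2\leqslant2LD_{ij}$ for all $i,j$. The Cauchy–Schwarz inequality gives (2.3), and likewise (2.4). Theorem 1 with $\eta=0$ now gives 1. □

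### 2.3. Reduction to convex functions on a simplex

**Definition 4.** *A configuration is a family $\{(x_i,q_i,w_i)\}_{i\in I}$, where $x_i,q_i$ are vectors and $w_i\geqslant0$. For $H>0$, an $H$-potential of the configuration is a continuous convex function $\psi$ on $\Delta$ such that $0\leqslant\psi(\lambda)\leqslant w_\lambda$ and*

$$\psi(\lambda)+\frac H2\|x_\lambda\|^2-\frac1{2H}\|q_\lambda\|^2\quad\text{is convex.}\tag{2.7}$$

A sequence with all $D_{ij}\geqslant0$ has $2N$ *associated configurations*, namely $\{(x_i,q_i,D_{ij})\}_{i\in I}$ and $\{(y_i,p_i,D_{ji})\}_{i\in I}$ for $j\in I$.

The next proof uses partial conjugation of saddle functions [9] and a symmetric, regularized version of the formula in [1, Eq. (2.4)]. Bauschke and Wang [10] used a related average of two extremal convex objects to extend monotone operators.

**Theorem 2.** *If the shifted data have a convex-concave interpolant with an $H$-Lipschitz gradient, then all $D_{ij}\geqslant0$ and every associated configuration has an $H$-potential. Conversely, these properties imply that the shifted data have a convex-concave interpolant with a $7H$-Lipschitz gradient.*

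*Proof. Necessity.* Fix $j$ and define

$$\psi(\lambda)=\sup_y\big[h(x_\lambda,y)-\langle q_\lambda,y-y_j\rangle\big]-h_j-\langle p_j,x_\lambda-x_j\rangle.$$

Taking $y=y_j$ shows that $\psi\geqslant0$. Nonnegativity of $\varphi$ shows that $\psi(\lambda)\leqslant\sum_i\lambda_iD_{ij}$. Being finite, convex and lower semicontinuous on a simplex, $\psi$ is continuous [9, Theorem 10.2].

Substitute $y=y'-q_\lambda/H$. Then the function in (2.7) is a supremum over $y'$ of functions that, up to terms affine in $\lambda$, equal

$$h(x_\lambda,y'-q_\lambda/H)+\frac H2\|x_\lambda\|^2+\frac H2\|y'-q_\lambda/H\|^2.$$

These are convex because $\nabla h$ is $H$-Lipschitz. The other $N$ configurations are handled by symmetry.

*Sufficiency.* Let $\psi_j$ and $\bar\psi_j$ be the potentials of the two families. Put

$$\Phi(\lambda)=\max_j\Big[\psi_j(\lambda)-\sum_i\lambda_iD_{ij}\Big],\qquad\Psi(\nu)=\max_j\Big[\bar\psi_j(\nu)-\sum_i\nu_iD_{ji}\Big].$$

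Both functions are continuous and convex, and each inherits its version of (2.7). For all $\lambda,\nu\in\Delta$, both values lie in $[-\lambda^{\mathrm T}D\nu,0]$. Therefore

$$\Theta(\lambda,\nu)=\sum_{i,j}\lambda_i\nu_j\Big(h_j+\langle p_j,x_i-x_j\rangle+\frac12D_{ij}\Big)+\frac12\Phi(\lambda)-\frac12\Psi(\nu)$$

satisfies

$$\sum_j\nu_j\big(h_j+\langle p_j,x_\lambda-x_j\rangle\big)\leqslant\Theta(\lambda,\nu)\leqslant\sum_i\lambda_i\big(h_i+\langle q_i,y_\nu-y_i\rangle\big).\tag{2.8}$$

For $u=(x,\lambda)$ and $r=(y,\nu)$, define

$$\Omega(u,r)=\Theta(\lambda,\nu)+\langle p_\nu,x-x_\lambda\rangle+\langle q_\lambda,y-y_\nu\rangle+H\|x-x_\lambda\|^2-H\|y-y_\nu\|^2.$$

This function is continuous, convex in $u$ and concave in $r$. By the minimax theorem we may set

$$h(x,y)=\min_{\lambda\in\Delta}\max_{\nu\in\Delta}\Omega=\max_{\nu\in\Delta}\min_{\lambda\in\Delta}\Omega.$$

The first expression is convex in $x$, and the second is concave in $y$. Choosing $\lambda=e_k$ or $\nu=e_k$ and using (2.8), we get

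$$h(x_k,y)\leqslant h_k+\langle q_k,y-y_k\rangle,\qquad h(x,y_k)\geqslant h_k+\langle p_k,x-x_k\rangle.$$

Thus $h$ has the required values and partial subgradients.

It remains to prove smoothness. Given $(x,y)$, choose a saddle point $(\lambda,\nu)$ and put

$$P=p_\nu+2H(x-x_\lambda),\qquad Q=q_\lambda-2H(y-y_\nu).$$

The only possibly nonsmooth term of $\Omega(\cdot,r)$ is $\Phi/2$, which does not involve $x$. Since $\lambda$ is a minimizer, the directional derivative of $\Omega(\cdot,r)$ at $u$ along $u'-u$ is at least $\langle P,x'-x\rangle$ for every $u'=(x',\lambda')$. By convexity, $P$ is a subgradient of $h(\cdot,y)$ at $x$. Similarly, $Q$ is a supergradient of $h(x,\cdot)$ at $y$.

Consider the quadratic form

$$E(u)=H\|x-x_\lambda\|^2+\frac1{4H}\|q_\lambda\|^2-\frac H4\|x_\lambda\|^2,$$

and define $\bar E(r)$ in the same way from $y,y_\nu,p_\nu$. By (2.7), $\Omega(\cdot,r)-E$ and $-\Omega(u,\cdot)-\bar E$ are convex. Take a second point $(x',y')$ with its own $u',r',P',Q'$, and denote increments by $\delta$. Then

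$$\Omega(u',r)-\Omega(u,r)\geqslant\langle P,\delta x\rangle+E(\delta u),$$

$$\Omega(u,r)-\Omega(u,r')\geqslant-\langle Q,\delta y\rangle+\bar E(\delta r).$$

Adding these inequalities to their counterparts with the two points exchanged gives

$$\langle\delta P,\delta x\rangle-\langle\delta Q,\delta y\rangle\geqslant2E(\delta u)+2\bar E(\delta r).\tag{2.9}$$

The Cauchy–Schwarz inequality gives

$$2E(\delta u)\geqslant H\|\delta x-x_{\delta\lambda}\|^2+\frac{\|q_{\delta\lambda}\|^2}{2H}-H\|\delta x\|^2,$$

$$\|\delta P\|^2\leqslant6H\Big(H\|\delta x-x_{\delta\lambda}\|^2+\frac{\|p_{\delta\nu}\|^2}{2H}\Big),$$

together with the symmetric bounds. Put $G=\|(\delta P,\delta Q)\|$ and $s=\|(\delta x,\delta y)\|$. Then (2.9) implies $Gs\geqslant G^2/(6H)-Hs^2$, so $G\leqslant(3+\sqrt{15})Hs\leqslant7Hs$.

A convex function with a continuous selection of subgradients is differentiable. Hence $h$ has continuous partial gradients, and $\nabla h=(P,Q)$ is $7H$-Lipschitz. □

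### 2.4. Construction of potentials

We now consider one configuration that satisfies the normalized condition

$$\|q_v\|\leqslant\|x_v\|+\sqrt{\|v\|_1\|v\|_w}\qquad\text{for all }v\in Z.\tag{2.10}$$

For $\lambda\in\Delta^\circ$ and $v\in Z$, write

$$\psi''(\lambda;v)=\liminf_{t\to0}\frac{\psi(\lambda+tv)+\psi(\lambda-tv)-2\psi(\lambda)}{t^2}.$$

On convex functions this quantity is nonnegative and superadditive. By Schwarz's classical criterion, a continuous function on an interval is convex if its lower second symmetric derivative is everywhere nonnegative. Therefore (2.7) follows from

$$\|q_v\|^2\leqslant H^2\|x_v\|^2+H\psi''(\lambda;v)\qquad\text{for all }\lambda\in\Delta^\circ,\ v\in Z.\tag{2.11}$$

Curvature will come from the entropy and from an $\ell_p$ norm with $p$ close to 1, as in mirror descent [12]. We need the following inequality of Ball, Carlen and Lieb.

**Theorem 3 ([11]).** *For $1\leqslant p\leqslant2$ and $u,v\in\mathbb R^N$,*

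$$\|u+v\|_p^2+\|u-v\|_p^2\geqslant2\|u\|_p^2+2(p-1)\|v\|_p^2.$$

The first lemma shows that if (2.10) can be replaced by $K$ inequalities without the square root, then the loss is about $\sqrt K$.

**Lemma 1.** *Let $K\geqslant2$ and $0\leqslant a_0<a_1<\dots<a_K\leqslant\infty$, with $a_k\geqslant8a_{k-1}$. Suppose that*

$$\|q_v\|\leqslant4\big(\|x_v\|+a_{k-1}\|v\|_1+\|v\|_w/a_k\big)\qquad\text{for all }v\in Z,\ 1\leqslant k\leqslant K.\tag{2.12}$$

*Then there is a continuous convex $\psi$ on $\Delta$ such that $0\leqslant\psi(\lambda)\leqslant w_\lambda$ and*

$$\|q_v\|^2\leqslant C\|x_v\|^2+C\log N\sqrt{K\log K}\;\psi''(\lambda;v)\tag{2.13}$$

*for all $v\in Z$ and all $\lambda\in\Delta^\circ$ with $3Ka_0^2\leqslant w_\lambda<a_K^2$.*

*Proof.* If $w=0$, take $\psi=0$: either no $\lambda$ qualifies, or $a_0=0$ and (2.12) with $k=1$ gives the claim. Assume $w\neq0$, and put

$$\alpha=\frac1{\log N},\qquad b(v)=\|(w_iv_i)_{i\in I}\|_{1+\alpha},\qquad M=\sqrt{K/\log K},\qquad\tau_k=Ma_k^2.$$

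Then $1\leqslant M\leqslant K$ and $b(v)\leqslant\|v\|_w\leqslant\mathrm e\,b(v)$. By Theorem 3,

$$b(u+v)^2+b(u-v)^2\geqslant2b(u)^2+2\alpha b(v)^2.\tag{2.14}$$

*Step 1: separation of critical directions.* Call $v\in Z$ *$k$-critical* if

$$\|q_v\|>64(\|x_v\|+a_{k-1}\|v\|_1).$$

For such $v$, (2.12) gives $\|q_v\|\leqslant12b(v)/a_k$. In particular, $a_k<\infty$ and $b(v)>0$. Define the *size* of $v$ as

$$\sigma=\frac{a_k\|q_v\|}{24\,b(v)}\in(0,1/2].$$

Let $v$ be $k$-critical and $v'$ be $k'$-critical, where $k<k'$ and $b(v)=b(v')=1$. Suppose that both sizes lie in $(\gamma/2,\gamma]$. Since $a_{k'}\geqslant8a_k$, we have $\|q_{v'}\|\leqslant\|q_v\|/4$. Applying (2.12) with index $k$ to $v-v'$ gives

$$\frac34\|q_v\|\leqslant\frac5{64}\|q_v\|+\frac{4\mathrm e}{a_k}b(v-v').$$

Hence $b(v-v')\geqslant a_k\|q_v\|/24>\gamma/2$.

Let $\Pi_k^\gamma$ consist of all $\pi\in\mathbb R^N$ such that $b(\pi)=1$ and $b(\pi-v)\leqslant\gamma/8$ for some $k$-critical $v$ with $b(v)=1$ and size in $(\gamma/2,\gamma]$. These sets are symmetric about the origin. For different $k$, they are at $b$-distance at least $\gamma/4$.

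For each $\pi$ with $b(\pi)=1$, choose a linear functional $\ell_\pi$ with $|\ell_\pi|\leqslant b$ and $\ell_\pi(\pi)=1$. Put $\beta=\alpha\gamma^2/128$. If $\pi\in\Pi_k^\gamma$, $\pi'\in\Pi_{k'}^\gamma$ and $k\neq k'$, then (2.14) gives $b(\pi'\pm\pi)^2\leqslant4-\alpha\gamma^2/16$. Thus $b(\pi'\pm\pi)\leqslant2-2\beta$, and

$$|\ell_{\pi'}(\pi)|\leqslant1-2\beta.\tag{2.15}$$

*Step 2: definition of $\psi$.* The normalized entropy $\theta(\lambda)=-\alpha\sum_i\lambda_i\log\lambda_i$ takes values in $[0,1]$, and

$$(-\theta)''(\lambda;v)=\alpha\sum_i\frac{v_i^2}{\lambda_i}\geqslant\alpha\|v\|_1^2.$$

For $k\geqslant1$, let $\phi_k(t)=t^2/(2\tau_k)$ if $|t|\leqslant\tau_k$, and $\phi_k(t)=|t|-\tau_k/2$ otherwise. If $\tau_k=\infty$, this means $\phi_k=0$. Define

$$\psi_0(\lambda)=w_\lambda-\frac1K\sum_{k=0}^{K-1}\min\Big\{w_\lambda,\frac{\tau_k}2\theta(\lambda)\Big\},\qquad\psi_*(\lambda)=\frac1K\sum_{k=1}^K\phi_k(b(\lambda)),$$

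$$\psi^\gamma(\lambda)=\sup_{k,\ \pi\in\Pi_k^\gamma}\big[(1-\beta)|\ell_\pi(\lambda)|+\beta\phi_k(\ell_\pi(\lambda))\big].$$

Here $\gamma$ runs over the powers of 2 in $(K^{-1/2},1]$, and an empty supremum is zero. Every term of the supremum is 1-Lipschitz with respect to $b$. All these functions are therefore continuous and convex, and they lie between $0$ and $w_\lambda$.

Let $\psi$ be $\psi_0/2$ plus one half of the average of $b$, $\psi_*$ and all the $\psi^\gamma$. This average has at most $C\log K$ terms.

*Step 3: proof of (2.13).* The assumption on $w_\lambda$ implies $\tau_0\leqslant b(\lambda)<\tau_K$. Choose $k$ with $\tau_{k-1}\leqslant b(\lambda)<\tau_k$.

Suppose first that $v$ is not $k$-critical. Since $w_\lambda>\tau_{k-1}/2$, the minimum with index $k-1$ in $\psi_0$ equals $\tau_{k-1}\theta/2$ near $\lambda$. Hence

$$a_{k-1}^2\|v\|_1^2\leqslant\frac{2K}{\alpha M}\psi_0''(\lambda;v).$$

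As $K/M=\sqrt{K\log K}$, this proves (2.13).

Now let $v$ be $k$-critical, with size $\sigma$. By homogeneity assume $b(v)=1$, so that $\|q_v\|^2=576M\sigma^2/\tau_k$. Since $M\log K=\sqrt{K\log K}$, it suffices to find one function in the average whose second derivative at $\lambda$ along $v$ is at least $\alpha\sigma^2/(512\tau_k)$.

If $\sigma\leqslant K^{-1/2}$, then (2.14) gives $\psi_*''(\lambda;v)\geqslant\alpha/(K\tau_k)$, which is enough. Otherwise choose $\gamma$ from our list with $\sigma\in(\gamma/2,\gamma]$, and put $\pi=\lambda/b(\lambda)$. Two cases remain.

*First case: both $b(v-\pi)$ and $b(v+\pi)$ exceed $\gamma/8$.* For $t\geqslant0$ we have $|t-1|\leqslant b(v-t\pi)$, so $b(v-\pi)\leqslant2b(v-t\pi)$. The same holds with $-\pi$ in place of $\pi$. Thus $b(v-t\pi)>\gamma/16$ for all real $t$.

The function $b$ is smooth near $\lambda$, and by homogeneity its Hessian at $\lambda$ annihilates $\pi$. Choose $t$ so that $u=v-t\pi$ is orthogonal to $\nabla b(\lambda)$. Then (2.14) gives

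$$b''(\lambda;v)=u^{\mathrm T}\nabla^2b(\lambda)u\geqslant\frac{\alpha b(u)^2}{b(\lambda)}\geqslant\frac{\alpha\gamma^2}{256\tau_k}.$$

*Second case: $b(v-\pi)\leqslant\gamma/8$, after changing the sign of $v$ if necessary.* Then $\pi\in\Pi_k^\gamma$, so $\psi^\gamma(\lambda)\geqslant(1-\beta)b(\lambda)$. Terms of the supremum with $|\ell_{\pi'}(\pi)|\leqslant1-2\beta$ are at most $(1-2\beta)b(\lambda)$ at $\lambda$. By the uniform Lipschitz bound, they can all be discarded in a neighborhood of $\lambda$.

By (2.15), every remaining term has index $k$. It also satisfies $|\ell_{\pi'}(v)|\geqslant1-2\beta-\gamma/8\geqslant1/2$. On a short segment through $\lambda$ in the direction $v$ we have $b<\tau_k$. There, all remaining terms are strongly convex with modulus $\beta/(4\tau_k)$, and so is their supremum. Hence $(\psi^\gamma)''(\lambda;v)\geqslant\alpha\gamma^2/(512\tau_k)$. □

Next we show that $O(N\log N)$ inequalities always suffice, however widely the weights vary.

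**Lemma 2.** *Under (2.10), the assumptions of Lemma 1 hold with $a_0=0$, $a_K=\infty$ and $K\leqslant CN\log N$.*

*Proof.* On $Z$, put $X(v)=\|x_v\|$, $A(v)=\|v\|$ and $B(v)=\|(w_iv_i)_{i\in I}\|$. Then $\|q_v\|\leqslant X+\sqrt{NAB}$. For $a>0$, consider the quadratic forms

$$F_a=a^2A^2-X^2-B^2/a^2,\qquad G_a=B^2/a^2-X^2-a^2A^2.$$

Each is monotone in $a$, and so is its number of positive eigenvalues. Hence there is a nonempty set $T\subset(0,\infty)$ with $|T|\leqslant2N$ such that both numbers are constant on every interval that misses $T$.

Let $R=8N$. We claim that if $[a,a']$ misses $T$ and $a'/a\geqslant R^2$, then

$$\|q_v\|\leqslant4\big(X+RaA+RB/a'\big)\qquad\text{on }Z.\tag{2.16}$$

Denote the three seminorms in the parentheses by $n_0,n_1,n_2$. Let $V_1$ and $V_2$ be the positive spectral subspaces of $F_a$ and $G_{a'}$, respectively. Let $V_0$ be the intersection of the nonpositive spectral subspaces of $F_{a'}$ and $G_a$. By the choice of $T$, the three dimensions sum to at least $\dim Z$. Moreover,

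$$\begin{aligned}
&X\leqslant aA,&&B\leqslant a^2A&&\text{on }V_1,\\
&X\leqslant B/a',&&A\leqslant B/a'^2&&\text{on }V_2,\\
&A\leqslant2X/a',&&B\leqslant2aX&&\text{on }V_0.
\end{aligned}$$

For the last line, add $F_{a'}\leqslant0$ and $G_a\leqslant0$ to get $(1-a^2/a'^2)(a'^2A^2+B^2/a^2)\leqslant2X^2$.

It follows that on $V_l$ the other two seminorms, as well as $\sqrt{AB}$, are at most $2n_l/R$. In particular, $\|q_v\|\leqslant2n_l(v)$ on $V_l$. If $v=v^0+v^1+v^2$ with $v^l\in V_l$, the triangle inequality gives

$$\sum_ln_l(v)\geqslant(1-4/R)\sum_ln_l(v^l)\geqslant\frac12\sum_ln_l(v^l).$$

For $v=0$ this forces $n_l(v^l)=0$, hence $n_1(v^l)=0$ and $v^l=0$. So the sum of the subspaces is direct, and by the dimension count it equals $Z$. The last two estimates now prove (2.16).

Let $a_1<\dots<a_{K-1}$ be all integer powers of 8 in $\bigcup_{t\in T}[t/(8R),8Rt]$. Then $2\leqslant K\leqslant CN\log N$. If $a_k=8a_{k-1}$, then (2.12) follows from (2.10) and

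$$\sqrt{\|v\|_1\|v\|_w}\leqslant a_{k-1}\|v\|_1+2\|v\|_w/a_k.\tag{2.17}$$

Otherwise there are powers of 8 strictly between $a_{k-1}$ and $a_k$, and none of them was selected. Therefore $[a_{k-1}/R,Ra_k]$ misses $T$. Apply (2.16) to this interval, passing to the limit if an endpoint is $0$ or $\infty$. Since $A\leqslant\|v\|_1$ and $B\leqslant\|v\|_w$, we obtain (2.12). □

**Lemma 3.** *A configuration satisfying (2.10) has an $H$-potential with $H=C\log N\sqrt{K\log K}$ and $K=N\log N$. Suppose in addition that, for some $j\in I$ and $\kappa\geqslant16$, we have $w_j=0$ and $\|x_i-x_j\|^2\leqslant\kappa w_i$ for all $i$. Then one may also take $K=\log\kappa$.*

*Proof.* The first statement follows from Lemmas 1 and 2 and criterion (2.11).

For the second, let $n$ be the least integer with $\Gamma=64^n\geqslant\kappa^2$. For $l\in\mathbb Z$ and $v\in Z$, put

$$J_l=\{i:w_i>\Gamma^l\},\qquad v^l=v-\sum_{i\in J_l}v_i(e_i-e_j).$$

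Define the $l$-th configuration by replacing $(x_i,q_i)$ with $(x_j,q_j)$ for $i\in J_l$, and by using the weights

$$w_i^l=\begin{cases}\min\{w_i,\Gamma^l\},&w_i\geqslant\Gamma^{l-3},\\0,&w_i<\Gamma^{l-3}.\end{cases}$$

Its linear combinations with coefficients $v$ are $x_{v^l}$ and $q_{v^l}$. We also have

$$\|v^l\|_1\leqslant\|v\|_1,\qquad\|v^l\|_w\leqslant\|v\|_{w^l}+\Gamma^{l-3}\|v\|_1.$$

By (2.10) and (2.17), this configuration satisfies (2.12) with $a_k=8^k\Gamma^{(l-3)/2}$, $0\leqslant k\leqslant3n+1$. Note that $3n+1\leqslant C\log\kappa$ and $3(3n+1)\leqslant\Gamma$. Lemma 1 therefore gives a continuous convex $\psi_l$ with $0\leqslant\psi_l(\lambda)\leqslant w_\lambda^l$ such that, for $K=\log\kappa$,

$$\|q_{v^l}\|^2\leqslant C\|x_{v^l}\|^2+C\log N\sqrt{K\log K}\;\psi_l''(\lambda;v)\tag{2.18}$$

whenever $\Gamma^{l-2}\leqslant w_\lambda^l\leqslant\Gamma^l$. Set

$$\chi(\lambda)=\sum_iw_i\lambda_i^{1+\alpha/2},\qquad\psi=\frac17\Big(\chi+\sum_{l\in\mathbb Z}\psi_l\Big),\qquad\alpha=\frac1{\log N}.$$

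At most four indices $l$ satisfy $\Gamma^{l-3}\leqslant w_i\leqslant\Gamma^l$, and the powers $\Gamma^l<w_i$ sum to at most $2w_i$. Hence $\sum_lw_i^l\leqslant6w_i$. The series thus converges uniformly, and $\psi$ is continuous and convex with $0\leqslant\psi(\lambda)\leqslant w_\lambda$.

Fix $\lambda\in\Delta^\circ$. We claim that some $l$ satisfies both (2.18) and $\sum_{i\in J_l}\lambda_i\leqslant1/\Gamma$. If there is a least $l$ with the latter property, then $J_{l-1}$ has mass greater than $1/\Gamma$, so $\Gamma^{l-2}\leqslant w_\lambda^l\leqslant\Gamma^l$. Otherwise every $l$ has this property, and we choose $l$ with $J_l=\{i:w_i>0\}$. Then $\|v^l\|_w=0$, and (2.18) follows from (2.10).

For this $l$, put $s=\sum_{i\in J_l}|v_i|\sqrt{\kappa w_i}$. Applying (2.10) to $e_i-e_j$ gives $\|q_i-q_j\|\leqslant2\sqrt{\kappa w_i}$. Consequently,

$$\|x_v-x_{v^l}\|\leqslant s,\qquad\|q_v-q_{v^l}\|\leqslant2s.$$

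The Cauchy–Schwarz and Hölder inequalities give

$$s^2\leqslant\kappa\Big(\sum_{i\in J_l}\lambda_i^{1-\alpha/2}\Big)\Big(\sum_iw_iv_i^2\lambda_i^{\alpha/2-1}\Big)\leqslant\frac{\kappa N^{\alpha/2}}{\sqrt\Gamma}\cdot\frac2\alpha\chi''(\lambda;v)\leqslant4\log N\,\chi''(\lambda;v).$$

Combining these estimates with (2.18) proves (2.11). □

*Proof of Theorem 1. Sufficiency.* Shift the data using the moduli $\mu_x-\eta$ and $\mu_y-\eta$. The new quantities are

$$\tilde p_i=p_i+\eta x_i,\qquad\tilde q_i=q_i-\eta y_i,\qquad\tilde D_{ij}=D_{ij}+\frac\eta2\big(\|x_i-x_j\|^2+\|y_i-y_j\|^2\big).$$

For $v\in Z$,

$$\eta\|y_v\|\leqslant\eta\sum_i|v_i|\,\|y_i-y_j\|\leqslant\Big(2\eta\|v\|_1\sum_i|v_i|\tilde D_{ij}\Big)^{1/2}.$$

Since $\eta\leqslant L$, condition (2.3) yields

$$\|\tilde q_v\|\leqslant L\|x_v\|+\Big(8L\|v\|_1\sum_i|v_i|\tilde D_{ij}\Big)^{1/2},$$

and a symmetric bound holds for $\tilde p_v$.

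Divide the new values and gradients by $8L$. All associated configurations then satisfy (2.10). If $\eta>0$, they also satisfy the additional assumption of Lemma 3 with $\kappa=16L/\eta$. They therefore have $H$-potentials with $H=C\log N\sqrt{K\log K}$ and $K$ as in (2.5). Apply Theorem 2, multiply the interpolant by $8L$ and undo the shift. The resulting function belongs to $S(\mu_x-\eta,\mu_y-\eta;56HL)$. □

### 2.5. Lower bounds

We first turn a single configuration into a full sequence.

**Lemma 4.** *Let a configuration satisfy (2.10) and contain the triple $(0,0,0)$. There is a sequence of the same length that satisfies $\mathrm{IC}(2)$ with zero moduli and has the following property. If it is $S(-\eta,-\eta;L')$-interpolable, then there is a convex function $F$ with values in $[0,\infty]$ such that, for all $i,x,q,r$,*

$$F(x_i,q_i)\leqslant w_i+\frac\eta2\big(\|x_i\|^2+4w_i\big),\qquad\max_\pm F(x,q\pm r)\geqslant F(x,q)+\frac{\|r\|^2}{2L'}.\tag{2.19}$$

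*Proof.* Keep the $x_i$, append $N$ coordinates to the space of the $q_i$, and set

$$y_i=(0,-2\sqrt{w_i}\,e_i),\qquad g_i^x=0,\qquad g_i^y=(q_i,\sqrt{w_i}\,e_i),\qquad f_i=-w_i.$$

Then $D_{ij}=w_i+w_j$ for $i\neq j$. For $v\in Z$ we have $\sum_{i\neq j}|v_i|\geqslant|v_j|$, so $\sum_i|v_i|D_{ij}\geqslant\|v\|_w$. Also $\sum_iw_iv_i^2\leqslant\|v\|_1\|v\|_w$, whence $\|g_v^y\|\leqslant\|x_v\|+2\sqrt{\|v\|_1\|v\|_w}$. This proves (2.3) with $L=2$, and (2.4) is trivial.

Given an interpolant $f$, let $h=f+\frac\eta2(\|x\|^2-\|y\|^2)$ and

$$F(x,q)=\sup_z\big[h(x,(z,0))-\langle q,z\rangle\big].$$

This function is convex. The zero triple gives $h(x,0)\geqslant0$, so $F\geqslant0$. The tangent inequality for $h(x_i,\cdot)$ at $y_i$ reads

$$h(x_i,(z,0))\leqslant w_i+\frac\eta2\big(\|x_i\|^2+4w_i\big)+\langle q_i,z\rangle,$$

which proves the first bound. The second holds because the conjugate of an $L'$-smooth convex function is $1/L'$-strongly convex. □

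The examples below accumulate curvature along a binary tree. This is the classical obstruction to uniform convexity; see Pisier [13].

**Theorem 4.** *Let $N\geqslant3$, $L>0$ and $0\leqslant\eta\leqslant L$, and fix $\mu_x,\mu_y$. In suitable dimensions there is a sequence of length $N$ that satisfies $\mathrm{IC}(L)$ and is $S(\mu_x-\eta,\mu_y-\eta;L')$-interpolable only if*

$$\frac{L'}L\geqslant c\max\Big\{\sqrt{\min\{N,\log(16L/\eta)\}},\ \min\{\log N,L/\eta\}\Big\}.$$

*Proof.* By shifting and scaling, assume $\mu_x=\mu_y=0$ and $L=2$. Repeating points preserves $\mathrm{IC}(L)$, so shorter sequences suffice. Sampling $Lx^2/2$ forces $L'\geqslant L$. Hence each term in the maximum needs attention only when it exceeds an absolute constant.

*First term.* Take the largest power of two $n$ with $4n+1\leqslant N$ and $\eta\leqslant16^{-n}$. Let $\varepsilon_1,\dots,\varepsilon_n\in\{\pm1\}^n$ be the columns of a Hadamard matrix, and put $\rho_k=2^{k/2}n^{-1/4}$. The configuration consists of the zero triple and the triples

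$$(-\xi2^ke_k,\ \xi\rho_ke_k,\ 0),\qquad(\xi2^n\sqrt n\,\varepsilon_k,\ 0,\ 2^n),\qquad1\leqslant k\leqslant n,\quad\xi=\pm1.$$

For $v\in Z$, write $q_v=\sum_kt_k\rho_ke_k$ and $x_v=u-\sum_k2^kt_ke_k$. Then $\|t\|_1\leqslant\|v\|_1$ and $\|u\|_\infty\leqslant\sqrt n\|v\|_w$. The number $s=\sum_k2^kt_k^2=\sqrt n\|q_v\|^2$ satisfies

$$s=\langle t,u\rangle-\langle t,x_v\rangle\leqslant\sqrt n\|v\|_1\|v\|_w+\sqrt s\|x_v\|.$$

This implies (2.10). Take $F$ from Lemma 4. Since $\eta\leqslant16^{-n}$, we have $F(x_i,q_i)\leqslant w_i+1$.

We choose signs $\xi_k$ successively, and put $z_0=0$ and $z_k=2^k\sum_{l\leqslant k}\xi_le_l$. For either choice of $\xi_k$,

$$(z_{k-1},\xi_k\rho_ke_k/2)=\tfrac12(z_k,0)+\tfrac12(-\xi_k2^ke_k,\xi_k\rho_ke_k).$$

By convexity and (2.19), one of the two choices gives

$$\tfrac12F(z_k,0)+\tfrac12\geqslant F(z_{k-1},0)+\frac{2^k}{8L'\sqrt n}.$$

Multiplying by $2^{1-k}$ and summing, we obtain

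$$2^{-n}F(z_n,0)+1-2^{-n}\geqslant\frac{\sqrt n}{4L'}.$$

The convex hull of the vectors $\pm2^n\sqrt n\,\varepsilon_k$ contains the ball of radius $2^n\sqrt n=\|z_n\|$ about the origin. Thus $F(z_n,0)\leqslant2^n+1$, and $L'\geqslant\sqrt n/8$.

*Second term.* Take the largest $n$ with $4^n+1\leqslant N$, and a complete binary tree of depth $2n$ with root at depth zero. Denote the children of an inner node $T$ by $T_\pm$. Assign to each leaf a vector indexed by the inner nodes. Its $T$-coordinate is $\pm1$ if the leaf belongs to the subtree of $T_\pm$, and zero otherwise. The coordinates of odd depth form $x_i$, and those of even depth form $2q_i$. Give every leaf weight 1 and add the zero triple.

Let $s_T$ be the sum of $v_i$ over the leaves in the subtree of $T$. Two distinct leaves separate at exactly one node, so

$$4\|q_v\|^2\leqslant2\sum_{T\text{ odd}}s_T^2=2\|x_v\|^2+8\sum_{T\text{ odd}}s_{T_+}s_{T_-}\leqslant2\|x_v\|^2+4\|v\|_w^2.$$

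Since $\|v\|_w\leqslant\|v\|_1$, condition (2.10) holds.

Start at $(0,0)$ and descend the tree, setting each coordinate to the sign that makes $F$ larger. At odd depth, $F$ does not decrease, by convexity. At even depth it gains at least $1/(8L')$. At the final leaf, (2.19) gives $n/(8L')\leqslant1+\eta(n+4)/2$. Hence $L'\geqslant c\min\{n,1/\eta\}$. □

**Remark.** Tests on subsets of bounded size, including the inequalities of [5], lose much more when $\eta$ is small. For $k\geqslant2$, take $k+1$ points with $y_i=0\in\mathbb R$, $f_i=0$ and $g_i^x=0$. Put $x_0=0$ and $g_0^y=0$, and put $x_i=e_i-\frac1k\sum_{l=1}^ke_l$ and $g_i^y=1/k$ for $1\leqslant i\leqslant k$. Any $k$ of these points are interpolated by $y/k$ or by some $-y\langle e_l,x\rangle$, and these functions belong to $S(0,0;1)$. Apply (2.3) with moduli $-\eta$, $j=0$ and $v=(-1,1/k,\dots,1/k)$. It shows that interpolating all the points in $S(-\eta,-\eta;L')$ requires $2k^2\eta L'\geqslant1$. So for fixed $k$ the loss grows at least linearly in $L/\eta$, and it is infinite at $\eta=0$.

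## 3. PEP for smooth min-max problems

### 3.1. Semidefinite conditions

Let $W_x$ be the Gram matrix of the vectors $x_i,g_i^x$, and $W_y$ that of the vectors $y_i,g_i^y$. Each $D_{ij}$ is linear in $W_x$, $W_y$ and the values $f_i$. When all $D_{ij}\geqslant0$, condition (2.3) is equivalent to

$$\|q_v\|^2\leqslant\frac{L^2}t\|x_v\|^2+\frac{2L}{1-t}\|v\|_1\sum_i|v_i|D_{ij}\qquad\text{for all }t\in(0,1).$$

Thus $\mathrm{IC}(L)$ is an infinite system of linear inequalities in the usual PEP variables. At the cost of a factor $2N$, it can be replaced by $2N$ linear matrix inequalities. The argument is a weighted form of a known bound for rank-one decompositions of positive semidefinite matrices [14].

**Theorem 5.** *Consider the following condition: for each $j\in I$ there are $N\times N$ matrices $U^j,\bar U^j$ with $|U^j_{ik}|\leqslant D_{ij}$ and $|\bar U^j_{ik}|\leqslant D_{ji}$ for all $i,k$, such that*

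$$\begin{aligned}
\|q_v\|^2&\leqslant2L^2\|x_v\|^2+4NL\,v^{\mathrm T}U^jv,\\
\|p_v\|^2&\leqslant2L^2\|y_v\|^2+4NL\,v^{\mathrm T}\bar U^jv
\end{aligned}\qquad\text{for all }v\in Z.\tag{3.1}$$

*This condition is necessary for $S(\mu_x,\mu_y;L)$-interpolability and sufficient for $S(\mu_x,\mu_y;CLN^{3/2}\log^2N)$-interpolability.*

*Proof. Necessity.* Fix $j$ and put $w_i=D_{ij}$. Let $Q$ be the symmetric matrix of the form $\|q_v\|^2-2L^2\|x_v\|^2$. By Theorem 1, $v^{\mathrm T}Qv\leqslant4L\|v\|_1\|v\|_w$ on $Z$.

Let $V\succcurlyeq0$ have trace 1 and range in $Z$. Denote its rows by $V_i$, and choose an orthonormal basis $\{u^l\}$ of $Z$ consisting of eigenvectors of $V$. Then

$$\operatorname{Tr}(QV)\leqslant4L\sum_l\|u^l\|_1\|Vu^l\|_w\leqslant4L\sqrt N\sum_iw_i\sum_l|\langle V_i,u^l\rangle|\leqslant4NL\sum_{i,k}w_i|V_{ik}|.$$

The last sum is the maximum of $\operatorname{Tr}(UV)$ over the matrices with $|U_{ik}|\leqslant w_i$. Both $U$ and $V$ range over compact convex sets. By the minimax theorem, a single $U$ satisfies $\operatorname{Tr}(QV)\leqslant4NL\operatorname{Tr}(UV)$ for all such $V$. Taking $V$ of rank one gives the first line of (3.1). The second follows by symmetry.

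*Sufficiency.* The entrywise bounds force $D_{ij}\geqslant0$ and give $v^{\mathrm T}U^jv\leqslant\|v\|_1\sum_i|v_i|D_{ij}$, and similarly for $\bar U^j$. Hence (3.1) implies $\mathrm{IC}(2NL)$. Apply Theorem 1 with $\eta=0$. □

### 3.2. PEP construction

Fix a method whose $x$-iterates are prescribed linear combinations of earlier $x$-iterates and $x$-gradients, and likewise for $y$. Simultaneous and alternating gradient descent-ascent with fixed steps are examples. Let $I$ index all query points, the output, and a saddle point, at which the gradient is set to zero. Assume that the performance metric and the initial condition are linear in $W_x$, $W_y$ and the $f_i$.

For $\mu_x,\mu_y\geqslant0$, let $\mathcal W(\mu_x,\mu_y;L)$ be the supremum of the metric over all dimensions, all functions in $S(\mu_x,\mu_y;L)$ with a saddle point, and all admissible starting points. We compare it with two programs. Both maximize the metric over $W_x,W_y\succcurlyeq0$ and the $f_i$, subject to the equations of the method, stationarity of the saddle point and the initial condition.

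- The value $\mathcal W_{\mathrm{IC}}$ is obtained by adding $\mathrm{IC}(L)$. This is a convex program with infinitely many constraints.
- The value $\mathcal W_{\mathrm{SDP}}$ is obtained by adding the condition of Theorem 5. This is a semidefinite program with $O(N^3)$ variables.

**Corollary 2.** *Let $0\leqslant\eta\leqslant\min\{\mu_x,\mu_y,L\}$, and let $\Lambda$ be as in (2.5). With the same step sizes throughout,*

$$\mathcal W(\mu_x,\mu_y;L)\leqslant\mathcal W_{\mathrm{IC}}\leqslant\mathcal W(\mu_x-\eta,\mu_y-\eta;\Lambda L),$$

$$\mathcal W(\mu_x,\mu_y;L)\leqslant\mathcal W_{\mathrm{SDP}}\leqslant\mathcal W(\mu_x,\mu_y;CLN^{3/2}\log^2N).$$

*Proof.* By necessity in Theorems 1 and 5, each run of the method gives a feasible point of both programs. Conversely, factor the Gram matrices of a feasible point to obtain a sequence. By sufficiency, a function from the class on the right interpolates it. Since the method is deterministic, its run on this function reproduces the sequence. □

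For example, take $0<\mu_x=\mu_y=\mu\leqslant L$ and $\eta=\mu/2$. Every feasible point of the first program is then an actual run of the method on a problem whose condition number is larger by a factor of at most $C\log^2N\sqrt{\log(32L/\mu)}$. We do not know whether a semidefinite program of polynomial size can achieve a comparable loss.
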